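# Exact detectability limit of wide untrained graph neural networks in graph partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The detectability limit of an untrained graph neural network (GNN) is determined rigorously for the sparse two-group stochastic block model, in the limit of large constant average degree. The network is the minimal one of Kawamoto, Tsubaki and Obuchi, built from the adjacency matrix, an activation $\phi$ and Gaussian weights. We assume initial features with small random fluctuations, a width much larger than the number $N$ of vertices, and a depth of at least $C\log N$. For a symmetric sigmoid with log-concave derivative, $\phi(0)\neq0$ and an explicit gain $\chi\le 1/4$, the limit is $\theta+1/\theta=\chi^{-1/2}$. Here $\theta$ is the strength of the group structure, and $\theta=1$ is the information-theoretic limit. The mean-field estimate is $\theta=\chi^{-1/2}$. In particular, the logistic activation multiplied by $3\sqrt\pi/2$ attains the information-theoretic limit asymptotically, with no training. For $\chi>1/4$, which includes $\tanh$, we prove the weaker statement that an infinitesimal seed grows exponentially with depth for every $\theta>1$.

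## 1 Introduction

When a GNN partitions a graph well, the credit may belong to training or to the architecture. Kawamoto, Tsubaki and Obuchi [1] separated the two by studying a minimal network with random weights on the stochastic block model (SBM). Their mean-field theory is approximate. It predicts a limit strictly worse than the information-theoretic one for the $\tanh$ network, in agreement with experiments at small degree. Does such a network really detect groups as $N\to\infty$? If so, where is its limit, and what does the nonlinearity contribute?

There is a reason for doubt. With a linear activation the network is a power iteration of the adjacency matrix. At constant average degree, the leading eigenvectors of that matrix localize around hubs [2]. Algorithms that reach the information-theoretic limit [3, 4] avoid this by design, through self-avoiding or non-backtracking walks [5, 6, 7] or the Bethe Hessian [8, 9, 10]. The network of [1] contains none of these, and it does not even normalize by degree.

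We show that saturation of the activation supplies the missing regularization. For wide networks with a non-odd sigmoid of gain at most $1/4$, this gives the exact limit at large constant degree (Theorem 1). At gain $1/4$ it coincides with the information-theoretic limit, so training could not improve it at leading order in the degree. This is the sense of optimality that Montanari and Sen established for semidefinite programming [11]. For larger gains we prove detection within a constant factor of that limit, again for non-odd sigmoids, and a linear instability all the way down to it for all our sigmoids (Theorem 2).

Among earlier analyses, the closest after [1] is that of Epping et al. [12]. They carried the order-to-chaos transition of [13] over to infinitely wide GNNs with a stochastic propagation matrix, and observed numerically that the chaotic phase can reflect communities. Trained networks containing the non-backtracking operator were studied in [14]. With informative vertex features, linear GNNs were analyzed in [15] and Bayesian message passing in [16]. None of these works proves a limit for a deep random nonlinear network on a sparse graph without features.

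## 2 Graph neural network and its relationship to other methods

Let $A$ be the adjacency matrix of a graph with $N$ vertices, degrees $d_i$ and average degree $c$. The state $X^t=[x^t_{i\mu}]$ is an $N\times D$ matrix. As in [1],

$$X^{t+1}=A\,\phi(X^t)\,W^t,\qquad t=0,\dots,T-1, \tag{1}$$

where the entries of the matrices $W^t$ are independent $\mathcal N(0,1/D)$ variables. The initial state carries no information:

$$x^0_{i\mu}=x_0+c^{-1/2}\xi_{i\mu}. \tag{2}$$

The $\xi_{i\mu}$ are independent standard Gaussians, and $x_0$ is any constant with $\phi(x_0)\ne0$. Throughout, the width satisfies

$$D/\big(N\log(T+1)\big)\to\infty\qquad (N\to\infty). \tag{3}$$

We call $\phi$ a *sigmoid* if $\phi'$ is positive, even, log-concave and integrable. The logistic function, $\tanh$ and the error function are examples, as are their vertical shifts and positive multiples. The *gain* of $\phi$ is

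$$\chi=\frac1{\sqrt{2\pi}\,\nu}\int\phi'(s)^2\,ds,\qquad \nu^2=\frac{\phi(\infty)^2+\phi(-\infty)^2}{2}. \tag{4}$$

Multiplying $\phi$ by a constant multiplies $\chi$ by that constant. It is equivalent to rescaling the weights.

The link with spectral methods arises as follows. In each neuron $\mu$, the vertices share a common input $s$ of order $c$, and a vertex of degree $rc$ receives approximately $rs$. Most neurons are therefore saturated. A vertex passes on a perturbation only when $s$ falls in its sensitive window, which is narrower for a hub. By log-concavity, $\phi'(rs+y)\phi'(s)\le\phi'\big(\tfrac{(1+r)s+y}2\big)^2$. Hence the overlap of this window with that of a typical vertex obeys

$$\int\phi'(rs+y)\,\phi'(s)\,ds\le\frac{2}{1+r}\int\phi'(s)^2\,ds\qquad(r\ge0,\ y\in\mathbb R), \tag{5}$$

with equality at $r=1$, $y=0$.

The factor $2/(1+r)=2c/(c+d_i)$ is the row weight of the regularized matrix

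$$M=2\sqrt c\;\big(cI+\operatorname{diag}(d_i)\big)^{-1}A. \tag{6}$$

Regularization of this kind is known to remove localization [17], and its equivalence with the Bethe Hessian is discussed in [18]. We will show that the network propagates a signal with $M$, multiplied by vertex-dependent factors that are almost constant and nowhere larger than that constant.

## 3 Exact detectability limit

### 3.1 Stochastic block model and its detectability limit

Fix labels $\sigma\in\{\pm1\}^N$ with $\sum_i\sigma_i=0$. Each pair $\{i,j\}$ is joined independently with probability $(c+\theta\sqrt c\,\sigma_i\sigma_j)/N$, where $c$ and $\theta\ge0$ do not depend on $N$. The parameter $\epsilon$ of [1] is $(\sqrt c-\theta)/(\sqrt c+\theta)$. An overlap above $1/2$ is achievable exactly when $\theta>1$ [4, 5, 6]. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $c$.

### 3.2 Covariance gap and readout

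The order parameter of [1] is the gap between the covariances within and across groups. We use its analogue for the activations,

$$\Delta_T=\frac cD\sum_{\mu=1}^D\Big(\frac1N\sum_i\sigma_i\,\phi(x^T_{i\mu})\Big)^2. \tag{7}$$

The factor $c$ compensates for the fact that only a fraction of order $1/c$ of the neurons is unsaturated.

A partition can be read from a single neuron. Let $\varphi=(\phi-\phi(0))/(\phi(\infty)-\phi(0))$, which has range $(-1,1)$. Choose $\mu$ with probability proportional to

$$U_\mu=1-\Big(\frac1N\sum_i\varphi(x^T_{i\mu})\Big)^2.$$

Then draw independent labels $\hat\sigma_i=\pm1$ with means $\varphi(x^T_{i\mu})$. This readout has no parameters and does not look at the graph. Its *overlap* is $\frac12+\frac12\big|\frac1N\sum_i\sigma_i\hat\sigma_i\big|$, averaged over the randomness of the readout.

### 3.3 The limit

**Theorem 1.** *Consider the network (1)–(3) with a sigmoid $\phi$. When $\chi\le1/4$, define $\theta_*\ge1$ by*

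$$\theta_*+1/\theta_*=\chi^{-1/2}. \tag{8}$$

*(i) Suppose that $\chi\le1/4$, $\phi(0)\ne0$ and $\theta>\theta_*$. There are $\kappa,C,c_0>0$, depending only on $\phi,x_0,\theta$, with the following property. For every fixed $c\ge c_0$ and every depth $T\ge C\log N$, w.h.p. $\Delta_T\ge\kappa$ and the overlap is at least $\frac12+\kappa$.*

*(ii) Suppose that $\chi\le1/4$ and $\theta\le\theta_*$. For every $\delta>0$ there are $T_0,c_0$ such that, for every fixed $c\ge c_0$ and every $T\ge T_0$, w.h.p. $\Delta_T\le\delta$ and the overlap is at most $\frac12+\delta$.*

*(iii) For any value of $\chi$, if $\phi(0)\neq0$, the conclusion of (i) holds for all $\theta$ above a constant $\theta_0(\phi)$.*

**Corollary.** *Let $\phi(x)=\frac{3\sqrt\pi}{2}(1+e^{-x})^{-1}$. For every $\theta>1$ and every fixed $c\ge c_0(\theta)$, the untrained network (1)–(3) with $x_0=0$ and depth at least $C(\theta)\log N$ has overlap bounded away from $1/2$ w.h.p.*

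Indeed, the logistic function has $\int\phi'^2=1/6$ and $\nu^2=1/2$, so the stated multiple has $\chi=1/4$. The same network serves for all $\theta>1$. Part (i) holds at every sufficiently large depth, so the detection is not a transient.

For comparison, linearize the self-consistent equation of [1] about zero gap. One layer multiplies the gap by $\theta^2c\,\mathbb E\phi'(\mathsf x)^2$, where $\mathsf x$ is a centered Gaussian with standard deviation $(1+o(1))c\nu$. This factor tends to $\theta^2\chi$, so the estimate is $\theta=\chi^{-1/2}$. Replacing each vertex by its group average discards the walks that return to the vertex. These walks produce the term $1/\theta$ in (8), as they do for the outlying eigenvalue of a dense block model [19].

| activation | $\chi$ | mean-field estimate of $\theta$ | result for wide networks, large $c$ |
|---|---|---|---|
| logistic | 0.094 | 3.26 | limit at $\theta=2.92$ |
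| $\frac{3\sqrt\pi}2\times$ logistic | 1/4 | 2 | limit at $\theta=1$ |
| $\tanh$ | 0.532 | 1.37 | a weak seed grows for all $\theta>1$ |

## 4 Dynamical mean-field theory above the critical gain

For $\chi>1/4$, fluctuations unrelated to the groups grow as well, and they lower the effective gain. Whether the signal still grows depends on how far the gain falls.

Let $\xi$ denote a standard Gaussian, and define

$$G(u)=\frac1{\sqrt{2\pi}\,\nu}\,\mathbb E\!\int\big(\phi(s+\sqrt u\,\xi)-\phi(s)\big)^2ds,\qquad G'(u)=\frac1{\sqrt{2\pi}\,\nu}\,\mathbb E\!\int\phi'(s+\sqrt u\,\xi)\,\phi'(s)\,ds. \tag{9}$$

By Fourier transformation, $G'$ is strictly decreasing and convex, with $G'(0)=\chi$. Moreover, $\sqrt u\,G'(u)$ is proportional to $\iint\phi'(s)\phi'(s')e^{-(s-s')^2/2u}ds\,ds'$, so it is increasing and bounded. Integration gives

$$G(u)\le2u\,G'(u)\le C\sqrt u. \tag{10}$$

Put $\nu_0=|\phi(x_0)|$, $\nu_t=\nu$ for $t\ge1$, and $G_t=(\nu/\nu_t)G$. Appendix D shows that, at fixed depth and large degree, the covariance of the centered activations is a polynomial $\psi_t$ of the graph operator. Starting from $\psi_0=\phi'(x_0)^2$, it obeys

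$$\psi_{t+1}(x)=\alpha_t\,x^2\psi_t(x)+\beta_t,\qquad q_t=\int_{-2}^2x^2\psi_t(x)\,\frac{\sqrt{4-x^2}}{2\pi}\,dx, \tag{11}$$

$$\alpha_t=G_t'(2q_t),\qquad \beta_t=\tfrac12G_t(2q_t)-\alpha_tq_t. \tag{12}$$

Here $\alpha_t$ is the effective gain, and $\beta_t$ is the noise created by the nonlinearity. Concavity and (10) give $0\le\beta_t\le\alpha_tq_t$. This inequality forces the geometric mean of the $\alpha_t$ to converge to exactly $1/4$ (Lemma 5). The network thus tunes itself to the gain that is optimal in Theorem 1.

To test stability, add a seed of strength $\varrho$ to (2):

$$x^0_{i\mu}=x_0+c^{-1/2}\big(\xi_{i\mu}+\sqrt\varrho\,\sigma_i\xi'_\mu\big), \tag{13}$$

where the $\xi'_\mu$ are further independent standard Gaussians. The initial gap is then of order $\varrho$.

**Theorem 2.** *Let $\phi$ be any sigmoid with $\chi>1/4$, such as $\tanh$, and let $\theta>1$. There are $\kappa,T_0>0$, depending only on $\phi,x_0,\theta$, with the following property. Fix $T\ge T_0$, then a sufficiently small $\varrho>0$, and then a sufficiently large $c$. Under (3) and (13), w.h.p.*

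$$\Delta_T\ge\kappa\varrho\,\Big(\frac{\theta+1/\theta}{2}\Big)^{2T}.$$

## 5 Discussion

For wide networks at large constant degree, the question of [1] has a definite answer. The architecture alone, with a suitably scaled logistic activation, reaches the information-theoretic limit. The nonlinearity matters because its saturation keeps hubs from taking over the dynamics.

The results have three restrictions. First, [1] has $D\ll N$ in mind, whereas we need (3). A random start carries a signal of size $N^{-1/2}$, and our proof needs it to exceed the sampling noise $D^{-1/2}$. Second, the sharp limit from a random start is proved only for $\chi\le1/4$ and $\phi(0)\ne0$. For $\tanh$, Theorem 2 is a statement about linear instability, not a proof of detection from a random start. Third, the degree is large and the readout is not k-means. The theorems therefore do not conflict with the experiments of [1] at $c\le10$ and $D=100$. We conjecture that every sigmoid with $\chi\ge1/4$ attains the information-theoretic limit from a random start as $c\to\infty$.

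## A Spectrum of the regularized matrix

In all appendices $\phi,x_0,\theta$ are fixed. The letters $C,\kappa$ denote positive constants that do not depend on $c,N,D$. The symbol $o(1)$ denotes a quantity bounded, uniformly over vertices and layers, by a deterministic function of $c$ that vanishes as $c\to\infty$. All estimates hold w.h.p. for each fixed large $c$.

Put $r_i=d_i/c$, $\omega_i=(1+r_i)/2$ and $\Omega=\operatorname{diag}(\omega_i)$. Then $M=c^{-1/2}\Omega^{-1}A$ is self-adjoint for

$$\langle f,h\rangle=\frac1N\sum_i\omega_if_ih_i .$$

We write $\|\cdot\|$ for this norm, $|\cdot|$ for the Euclidean norm, and $\omega(U)=\|1_U\|^2$. A vector $f$ is *spread* if $\|f1_U\|\le C\omega(U)^{1/4}+o(1)$ for all vertex sets $U$. Let $\lambda=\theta+1/\theta$ if $\theta>1$, and $\lambda=2$ otherwise.

Degrees are asymptotically Poisson. Hence $\|\mathbf 1\|=1+o(1)$ and $\max_i\omega_i/N\to0$. Also, the set $B_*=\{i:|r_i-1|>c^{-1/3}\}$ has $\omega(B_*)=o(1/c)$.

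**Lemma 1.** *$M$ has a unit eigenvector $e_1=\mathbf 1+o(1)$. If $\Pi$ is the orthogonal projection onto $e_1^\perp$, then $\|M\Pi\|\le\lambda+o(1)$.*

*If $\theta>1$, there is a second unit eigenvector $e_2$, with eigenvalue $\lambda+o(1)$ and $\langle e_2,\sigma\rangle=\sqrt{1-\theta^{-2}}+o(1)$. On $\{e_1,e_2\}^\perp$ the norm of $M$ is at most $2$. The vector $e_2$ is spread, and so is $M^t\Pi\sigma$ for each fixed $t$.*

*Proof.* We first count outliers, by the standard argument for the Bethe Hessian [8, 9]. Let $\mathcal B$ be the non-backtracking matrix. By [7, Theorem 4], all its eigenvalues have modulus at most $\sqrt c$ plus a term vanishing as $N\to\infty$, apart from one exception if $\theta\le1$ and two if $\theta>1$. The Ihara–Bass formula [20] states that

$$\det(zI-\mathcal B)=(z^2-1)^{\#\text{edges}-N}\det\mathcal H(z),\qquad \mathcal H(z)=(z^2-1)I-zA+\operatorname{diag}(d_i).$$

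The matrix $\mathcal H(z)$ is positive definite for large real $|z|$. As $|z|$ decreases, it gains negative eigenvalues only at zeros of its determinant, and at most as many as the order of the zero. Hence the two matrices

$$\mathcal H(\pm\sqrt{c+1})=cI+\operatorname{diag}(d_i)\mp\sqrt{c+1}\,A$$

have in total at most one negative eigenvalue if $\theta\le1$, and at most two if $\theta>1$. By Sylvester's law of inertia, $M$ has at most that many eigenvalues of modulus greater than $2$.

Next we locate them. We have $\|M\mathbf 1-\sqrt c\,\mathbf 1\|^2\le\frac1{2cN}\sum_i(d_i-c)^2\le1$. So one outlier is $\sqrt c+O(1)$.

Let $\theta>1$, and let $A_k$ count non-backtracking walks of length $k$. Put $f_k=c^{-k/2}A_k\sigma$, $\eta_0=\sigma$ and $\eta_k=f_k-\theta f_{k-1}$. Vertex averages of polynomials in these quantities and in $d_i$ converge, as $N\to\infty$, to their expectations on the two-type Poisson Galton–Watson tree.

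On that tree, $c^{k/2}\eta_k$ is a sum over generation $k-1$ of conditionally independent centered variables. Each has variance $c$ and fourth cumulant $c$. The $\eta_k$ are therefore orthonormal and centered, with fourth moments bounded uniformly in $k$ and $c\ge2$.

We use the identities $AA_1=A_2+\operatorname{diag}(d_i)$ and $AA_k=A_{k+1}+\operatorname{diag}(d_i-1)A_{k-1}$ for $k\ge2$. With the Cauchy–Schwarz inequality they give, for fixed $k\geq1$,

$$M\eta_0=\theta\eta_0+\eta_1+o(1),\qquad M\eta_k=\eta_{k-1}+\eta_{k+1}+o(1). \tag{14}$$

Hence $y=\sum_{k\le L}\theta^{-k}\eta_k$ satisfies $\|My-\lambda y\|\le2\theta^{-L}+o(1)$. Since $\lambda>2$ and $L$ is arbitrary, the second outlier is $\lambda+o(1)$. The spectral gaps now give $e_1=\mathbf 1+o(1)$ and $\|e_2-y/\|y\|\|\le C\theta^{-L}+o(1)$. This yields the value of $\langle e_2,\sigma\rangle$.

Bounded fourth moments make $y$ spread, uniformly in $L$, so $e_2$ is spread. Finally, $\Pi\eta_k=\eta_k+o(1)$. By (14), $M^t\Pi\sigma$ is within $o(1)$ of a fixed linear combination of $\eta_0,\dots,\eta_t$, and is therefore spread. ∎

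## B Analysis of one layer

This appendix applies to both initial states, (2) and (13) with $\varrho\le1$.

### B.1 Common input and fluctuations

Put $\bar f=\langle e_1,f\rangle/\langle e_1,\mathbf 1\rangle$ and $Qf=f-\bar f\,\mathbf 1$. The operator $Q$ maps into $e_1^\perp$, and $\|Q-\Pi\|=o(1)$. Decompose

$$\Phi^t:=\phi(X^t)/\sqrt D=\mathbf 1a_t^\top+c^{-1/2}H^t,\qquad H^t=\sqrt c\,Q\Phi^t .$$

Let $P_t$ be the projection of $\mathbb R^D$ onto $a_t^\perp$.

Given the graph and the layers up to $t$, the columns of $X^{t+1}$ are independent copies of $x=A\Phi^tg$, where $g\sim\mathcal N(0,I_D)$. Since $A\mathbf 1=(cr_i)_i$ and $A=\sqrt c\,\Omega M$,

$$x_i=\rho_is+z_i\cdot g,\qquad s=c\,a_t\cdot g, \tag{15}$$

$$z_i=\omega_i(MH^tP_t)_i,\qquad \rho_i=r_i+\frac{\omega_i(MH^ta_t)_i}{c\,|a_t|^2}.$$

The common input $s$ is independent of all the $z_i\cdot g$. We write $\tau_i=|z_i|$. Below, $\mathbb E$ is conditional on the graph and the layers up to $t$.

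We track two variances and one set of vectors:

$$V_t=\frac1N\sum_i\omega_i|H^t_i|^2,\qquad u_t=\frac1N\sum_i\omega_i|(MH^tP_t)_i|^2,\qquad \mathcal E_t=\{H^t\zeta:\ |\zeta|\le1,\ \zeta\perp a_t\}.$$

For $\theta>1$ let $S_t=\max_{v\in\mathcal E_t}\langle e_2,v\rangle^2$. By Lemma 1,

$$u_t\le(\lambda^2+o(1))V_t,\qquad\text{and for }\theta>1,\quad u_t\le4V_t+(\lambda^2+1)S_t. \tag{16}$$

The exceptional vertices of layer $t$ are $B_t=B_*\cup\{i:|(MH^ta_t)_i|>c^{2/3}\}$. If $V_t\le C$ and $\kappa\le|a_t|\le C$, Markov's inequality gives

$$\omega(B_t)=o(1/c),\qquad \rho_i=1+o(1)\ \text{ and }\ \omega_i=1+o(1)\quad(i\notin B_t). \tag{17}$$

**Sampling errors.** We will replace averages over the $D$ columns by their conditional expectations. The tool is Bernstein's inequality in Hilbert space [21]. If $Y_1,\dots,Y_D$ are independent and centered, with $\mathbb E\|Y_\mu\|^k\le k!L^k/2$ for all $k\ge2$, then

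$$\mathbb P\Big(\Big\|\frac1D\sum_\mu Y_\mu\Big\|>\delta\Big)\le2\exp\Big(-\frac{D\delta^2}{2L^2+2L\delta}\Big).$$

In every use, $L$ is independent of $N$ and $t$. By (3), any bounded number of such averages per layer are therefore simultaneously accurate to within $\varepsilon_N$, where $\sqrt N\varepsilon_N\to0$ at fixed $c$. The same bound and a union over $i$ and $t$ show that all row means of $\phi(X^t)$ are within $o(1)$ of their conditional expectations.

### B.2 Size of the fluctuations

**Lemma 2.** *There is a constant $R$ such that, for all layers,*

$$V_t\le R,\qquad |a_t|=\nu_t+o(1),\qquad V_{t+1}\le G_t(u_t)+o(1).$$

*Moreover, $\kappa\le\frac cD\sum_\mu U_\mu\le C$ for $T\ge1$.*

*Proof.* Since $\phi$ is Lipschitz, $V_0\le C$ and $|a_0|=\nu_0+o(1)$. Assume the first two claims at layer $t$. The density $f$ of $s$ is maximal at $0$, and

$$cf(0)=p_t+o(1),\qquad p_t:=1/(\sqrt{2\pi}\,\nu_t).$$

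Let $i\notin B_t$. Compare $\phi(\rho_is+\tau_i\xi)$ with $\phi(\rho_is)$, and then $\phi(\rho_is)$ with $\phi(s)$. Since $\phi'$ has exponential tails, $\int(\phi(\rho s)-\phi(s))^2ds\to0$ as $\rho\to1$. Hence

$$c\,\mathbb E\big(\phi(x_i)-\phi(s)\big)^2\le(1+o(1))\,G_t(\tau_i^2)+o(1).$$

The vertices in $B_t$ contribute $o(1)$ in total, by (17) and the boundedness of $\phi$. Concavity of $G$ gives

$$c\,\mathbb E\|\phi(x)-\phi(s)\mathbf 1\|^2\le G_t(u_t)+o(1). \tag{18}$$

Since $Q\mathbf 1=0$ and $\|Q\|=1+o(1)$, this proves the bound on $V_{t+1}$. By (10) and (16), $V_{t+1}\le R$ if $R$ was chosen large enough. Equation (18) also gives $\mathbb E\big(\overline{\phi(x)}\big)^2=\mathbb E\phi(s)^2+o(1)=\nu^2+o(1)$. This completes the induction.

For the last claim, note that

$$\frac1N\sum_i\big(1-\varphi(x_i)^2\big)\le U\le\frac2N\sum_i|\varphi(x_i)-\operatorname{sgn}s|.$$

For $i\notin B_t$, the variable $x_i$ is a centered Gaussian with standard deviation at most $Cc$, so $\mathbb E(1-\varphi(x_i)^2)\ge\kappa/c$. For the same vertices, $c\,\mathbb E|\varphi(x_i)-\operatorname{sgn}s|\le C(1+\tau_i)$. Sum over $i$ and use (17). ∎

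We record one consequence. Suppose that $|\zeta|\le1+o(1)$ and $y=\sqrt c\,\Phi^t\zeta$. Then $H^t\zeta=Qy$ and $a_t\cdot\zeta=c^{-1/2}\bar y$. Replacing $\zeta$ by $P_t\zeta/\max(1,|\zeta|)$ shows that

$$\mathcal E_t\ \text{contains a vector within }o(1)\|y\|\text{ of }\Pi y. \tag{19}$$

### B.3 Transport of a signal

The next lemma is the main step. Its error is relative to the signal, up to $\varepsilon_N$, so it applies to signals as small as $N^{-1/2}$.

**Lemma 3.** *Let $w\ge0$ be bounded and integrable, with $\int w^2=1$, and put*

$$\gamma(q)=\sqrt{p_t}\int w(s)\,\mathbb E\phi'(s+\sqrt q\,\xi)\,ds.$$

*There is a diagonal matrix $\Gamma\ge0$ with the following property. If $v\in\mathcal E_t$ is chosen as a function of the graph and the layers up to $t$, then $\mathcal E_{t+1}$ contains $v'$ with*

$$\|v'-\Pi\Gamma Mv\|\le o(1)\|\Gamma Mv\|+\varepsilon_N. \tag{20}$$

*Moreover, with constants and error terms depending on $w$:*

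*(a) $\Gamma_i=\gamma(\tau_i^2)+o(1)$ for $i\notin B_t$, and $\|1_{B_t}\Gamma Mv\|=o(1)$.*

*(b) If $\phi(0)\ne0$, then $\Gamma_i\le C$ at every vertex.*

*(c) If $\phi(0)\neq0$, $t\ge1$ and $w\propto\phi'$, then $\gamma=G'/\sqrt\chi$, and $\Gamma_i\le\sqrt\chi+o(1)$ at every vertex.*

*Proof.* Write $v=H^t\zeta$ with $|\zeta|\le1$ and $\zeta\perp a_t$. Define the test variable

$$Y=f(0)^{-1/2}\,w(s)\,(\zeta\cdot g).$$

Its two random factors are independent, so $\mathbb EY^2\le1$. We have $z_i\cdot\zeta=\omega_i(Mv)_i$. Gaussian integration by parts therefore gives $\sqrt c\,\mathbb E[\phi(x)Y]=\Gamma Mv$, where

$$\Gamma_i=\omega_i\sqrt{cf(0)}\int\frac{f(s)}{f(0)}\,w(s)\,\mathbb E\phi'(\rho_is+\tau_i\xi)\,ds. \tag{21}$$

Let $Y_\mu$ be the value of $Y$ in column $\mu$, and put $\zeta'=(Y_\mu/\sqrt D)_\mu$. Then $|\zeta'|\le1+o(1)$, and $\sqrt c\,\Phi^{t+1}\zeta'$ is within $\varepsilon_N$ of $\Gamma Mv$. Now (19) gives (20).

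The first claim of (a) follows from (17) and dominated convergence. The convergence is uniform in $\tau_i$ because $\phi'$ is uniformly continuous. The second claim follows from (17) and $|(\Gamma Mv)_i|\le\sqrt c\,\sup|\phi|$.

For (b) and (c) we must relate $\rho_i$ to the degree at every vertex, however atypical its neighborhood is. This is where $\phi(0)\ne0$ enters. For $t\ge1$, each $x^t_{i\mu}$ is conditionally a centered Gaussian, and $\phi-\phi(0)$ is odd. Thus all row means of $\phi(X^t)$ equal $b+o(1)$, with $b=\phi(0)$. For $t=0$ the same holds with $b=\phi(x_0)$.

Take the scalar product of the identity $(A\Phi^t)_i=\rho_ic\,a_t+z_i$ with the unit vector $D^{-1/2}(1,\dots,1)$. The result is

$$\big|d_i(b+o(1))-\rho_ic\,(b+o(1))\big|\le\tau_i .$$

Since $b\neq0$,

$$|\rho_i-r_i|\le o(1)\,r_i+C\tau_i/c\qquad\text{for every }i. \tag{22}$$

The integral in (21) is bounded by each of

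$$\|w\|_1\|\phi'\|_\infty,\qquad \|w\|_\infty\|\phi'\|_1/|\rho_i|,\qquad \|w\|_1\|\phi'\|_1/\tau_i .$$

Hence $\Gamma_i\le C\omega_i/(1+|\rho_i|+\tau_i)$, and (22) proves (b).

In (c), the formula for $\gamma$ is (9). If $\tau_i\ge\sqrt c\,\omega_i$, the last bound gives $\Gamma_i=o(1)$. Otherwise (22) gives $1+|\rho_i|\ge(2-o(1))\omega_i$. Applying (5) to (21), with $\phi'$ even, we then obtain $\Gamma_i\le\sqrt{p_t}\,\|\phi'\|_2+o(1)=\sqrt\chi+o(1)$. ∎

## C Proof of Theorem 1

### C.1 Reduction to the covariance gap, and part (ii)

Let $m_\mu=\frac1N\sum_i\sigma_i\varphi(x^T_{i\mu})$. The overlap equals

$$\frac12+\frac{\sum_\mu U_\mu|m_\mu|}{2\sum_\mu U_\mu}+O(N^{-1/2}).$$

A variable in $[-1,1]$ with mean $m$ has mean absolute deviation at most $1-m^2$. Since $\sum_i\sigma_i=0$, it follows that $|m_\mu|\le U_\mu\le1$. By Lemma 2 and the Cauchy–Schwarz inequality, the overlap lies between $\frac12+\kappa\Delta_T$ and $\frac12+C\sqrt{\Delta_T}$, up to $O(N^{-1/2})$. It thus suffices to study $\Delta_T$.

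We have $\Delta_T=|N^{-1}(H^T)^\top\sigma|^2$ and $\Omega^{-1}\sigma=\sigma+o(1)$. Therefore

$$\max_{v\in\mathcal E_T}\langle\sigma,v\rangle-o(1)\le\sqrt{\Delta_T}\le\sqrt{V_T}+o(1). \tag{23}$$

In part (ii) we have $\chi\lambda^2\le1$. By strict concavity, $G(\lambda^2V)<V$ for all $V>0$. Lemma 2 and (16) give $V_{t+1}\le G(\lambda^2V_t)+o(1)$ for $t\ge1$. For large $c$, the sequence $V_t$ therefore falls below any given level in a bounded number of layers and stays there. Part (ii) follows from (23).

### C.2 A cone around the signal

Now let $\theta>1$ and $\phi(0)\ne0$. For $v\in e_1^\perp$ write $v=v_\parallel e_2+v_\perp$ with $v_\perp\perp e_2$. When $v_\parallel>0$, call $\|v_\perp\|/v_\parallel$ the *slope* of $v$.

Let $F$ be diagonal with $0\le F\le1$. Put $k=\langle e_2,Fe_2\rangle$ and $l=\sqrt{k(1-k)}$. Since $F^2\le F$, we have $\|Fe_2-ke_2\|\le l$. If $v$ has slope at most $K$, Lemma 1 shows that $y=\Pi FMv$ obeys

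$$y_\parallel\ge(\lambda k-2lK-o(1))\,v_\parallel,\qquad\|y_\perp\|\le(\lambda l+2K+o(1))\,v_\parallel . \tag{24}$$

Let $u_*$ be the largest root of $4G(u)=u$. It is zero when $\chi\le1/4$. Given $K$, let $n_t$ be the largest value of $v_\parallel$ over the vectors $v\in\mathcal E_t$ with $\|v_\perp\|\le Kv_\parallel$. Note that $n_t^2\le S_t$.

**Step 1: growth.** *Under the assumptions of (i) or (iii), there are $K$, $u_0>u_*$ and $\delta_0>0$ with the following property. For any fixed $\kappa$, if $t\ge1$, $u_t\le u_0$ and $n_t\ge\kappa N^{-1/2}$, then $n_{t+1}\ge(1+\delta_0)n_t$.*

By Lemma 3(c), $\Gamma=(\sqrt\chi+o(1))F$ with $0\le F\le1$. Outside $B_t$ we have $F_i=G'(\tau_i^2)/\chi+o(1)$.

In case (i), take $K=1$. The vertices outside $B_t$ with $\tau_i^2>\sqrt{u_0}$ have total weight at most $2\sqrt{u_0}$. Since $e_2$ is spread, $k$ is as close to $1$ as we wish when $u_0$ is small and $c$ is large. At $k=1$, the bounds (24) give the slope $2/\lambda<1$ and the growth factor $\sqrt\chi\,\lambda>1$. Both inequalities are strict, so they survive the errors in (20).

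In case (iii), take $u_0=u_*+1$, $k_0=G'(u_0)/(2\chi)$ and $K=1/k_0$. Jensen's inequality gives $\langle\sigma,F\sigma\rangle\ge2k_0-o(1)$. Also $\|e_2-\sigma\|\le\sqrt2/\theta+o(1)$, so $k\ge k_0$ for large $\theta$. As $l\le1/2$, it suffices by (24) that

$$\lambda/2+2K<\lambda-K^2\qquad\text{and}\qquad\sqrt\chi\,(\lambda k_0-K)>1.$$

Both hold for $\theta>\theta_0(\phi)$.

**Step 2: relaxation.** *There are $\delta>0$ and $L_0$ such that $u_t\le u_0$ whenever $t>L_0$ and $S_{t'}<\delta$ for all $t'\in(t-L_0,t]$.*

By (16) and Lemma 2,

$$u_{t+1}\le4G(u_t)+(\lambda^2+1)S_{t+1}+o(1)\qquad(t\ge1).$$

The $u_t$ are bounded, $G$ is increasing, and $u-4G(u)$ is bounded below by a positive constant for $u\ge u_0$. The claim follows.

### C.3 Flat test functions

Step 1 needs small fluctuations. When they are not small, we use $w=(2\ell)^{-1/2}1_{[-\ell,\ell]}$, which preserves directions at the price of a constant factor.

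Put $\gamma_\ell=\sqrt{p_t/2\ell}\,\|\phi'\|_1$. For this $w$ we have $\gamma(q)\le\gamma_\ell$, and $\gamma(q)/\gamma_\ell\to1$ locally uniformly in $q$ as $\ell\to\infty$. Let $F=1_{B_t^c}\min(1,\Gamma/\gamma_\ell)$. Since $u_t\le C$ and $e_2$ is spread,

$$\|Fe_2-e_2\|\ \text{ is arbitrarily small if }\ell\text{, and then }c\text{, is large.} \tag{25}$$

**Step 3: start.** *For each fixed $L$ there is $\kappa>0$ such that $n_L\ge\kappa N^{-1/2}$.*

Let $\hat e=e_2/|e_2|$, and note that $|e_2|^2\le2N$. Put $\zeta_\mu=D^{-1/2}\sum_i\hat e_i\xi_{i\mu}$. Integration by parts gives

$$\sqrt c\,\Phi^0\zeta=(\phi'(x_0)+o(1))\,\hat e$$

up to an error $\varepsilon_N$. By (19), $\mathcal E_0$ contains a vector of slope $o(1)$ with $v_\parallel\ge\kappa N^{-1/2}$.

Now fix a target slope $K'$ for layer $t+1$. By (25) and Lemma 3(a,b), we can choose $\ell$ so that $\Gamma e_2$ has slope below $K'/2$ and parallel component at least $\gamma_\ell/2$. By Lemma 3(b), there is then $K''>0$ such that every $v$ of slope at most $K''$ and with $v_\parallel\ge\kappa N^{-1/2}$ is carried to a vector $v'$ of slope at most $K'$, with $v'_\parallel\ge\gamma_\ell v_\parallel/2$. Choosing these slopes backward from layer $L$ proves the claim.

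**Step 4: purification.** *For fixed $\delta'>0$ and $L\ge0$ there is $\kappa>0$ with the following property. Whenever $S_t\ge\delta'$, the set $\mathcal E_{t+L}$ contains a vector with $v_\parallel\ge\kappa$ and slope at most*

$$K_L=\sqrt{R/\delta'}\,\Big(\frac4{\lambda+2}\Big)^L.$$

For $L=0$, take the vector attaining $S_t$, whose norm is at most $\sqrt R$. For the inductive step, Lemma 3(a) gives $\Gamma Mv=\gamma_\ell FMv+o(1)$. Apply (24) and (25). For large $\ell$, the new slope is at most a number arbitrarily close to $2K_L/\lambda$, which is less than $K_{L+1}$. The parallel component is multiplied by at least $\gamma_\ell$.

### C.4 Parts (i) and (iii)

We use Step 4 for finitely many pairs $(\delta',L)$ only. So Lemma 3 is applied a bounded number of times per layer, always to vectors chosen from the past, and all the statements above hold simultaneously.

By Step 3, $n_{L_0+1}\ge\kappa N^{-1/2}$. As long as $S_t<\delta$, Steps 1 and 2 multiply $n_t$ by at least $1+\delta_0$ at each further layer. Since $n_t^2\le S_t$, there is a layer $t_1\le C\log N$ with $S_{t_1}\ge\delta$.

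We next show that the signal never collapses. Choose $L_1>L_0$ so that $K_{L_1}\le K$ in Step 4 with $\delta'=\delta$. Let $\kappa_1$ be the smallest constant of that step over $L\le L_1$. Given $t\ge t_1$, let $t'\le t$ be the last layer with $S_{t'}\ge\delta$.

- If $t-t'\le L_1$, Step 4 gives $S_t\ge\kappa_1^2$.
- Otherwise Step 4 gives $n_{t'+L_1}\ge\kappa_1$. Steps 1 and 2 apply from layer $t'+L_1$ to layer $t$, so $n_t\ge\kappa_1$.

Hence $S_t\ge\kappa_1^2$ for every $t\ge t_1$.

Finally, apply Step 4 with $\delta'=\kappa_1^2$, taking $L_2$ so large that $K_{L_2}\le\frac12\sqrt{1-\theta^{-2}}$. For every $T\ge t_1+L_2$, the set $\mathcal E_T$ then contains $v$ with $v_\parallel\ge\kappa$ and

$$\langle\sigma,v\rangle\ge\Big(\tfrac12\sqrt{1-\theta^{-2}}-o(1)\Big)v_\parallel .$$

By (23), $\Delta_T$ is bounded below by a positive constant that does not depend on $c$. ∎

## D Proof of Theorem 2

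Here $T$ is fixed and constants may depend on it, except in Lemma 5 and the last display. Limits are taken in the order $N\to\infty$, $c\to\infty$, $\varrho\to0$.

### D.1 Derivation of the recursion

Consider families $(h_i)$ of Hilbert space vectors indexed by the vertices. The distance between two families is the infimum of $\big(\frac1N\sum_i\omega_i|h_i-h_i'|^2\big)^{1/2}$ over linear isometric embeddings into a common space. It depends only on the Gram matrices, and it is a weighted Bures–Wasserstein distance [22]. We identify a family with its Gram matrix, and write $\simeq$ when the distance tends to zero. Operators on the vertex index with bounded $\|\cdot\|$-norm preserve $\simeq$.

Two facts will be used.

1. The Powers–Størmer inequality [23] bounds $\|X^{1/2}-Y^{1/2}\|_F^2$ by the trace norm of $X-Y$, and hence by $\sqrt N\|X-Y\|_F$. In particular, replacing an empirical Gram matrix over the $D$ columns by its expectation changes the squared distance by $O(c\sqrt{N/D})$ in expectation. This tends to zero.
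2. Suppose the Gram matrix of a family has bounded operator norm. Then multiplying its rows by $\omega_i^{-1/2}$ gives an equivalent family. So does applying $Q$, or deleting the component along one unit vector. The squared distance in these last two cases is at most $C\max_i\omega_i/N$.

Let $\hat M=\Omega^{1/2}M\Pi\Omega^{-1/2}$. This matrix is symmetric, with operator norm at most $\lambda+1$.

**Lemma 4.** *For each fixed $t$, $H^t\simeq\psi_t(\hat M)$. Moreover, $\tau_i^2\to q_t$ in $\omega$-measure.*

*Proof.* At $t=0$, linearize $\phi$ about $x_0$ and use both facts. Now assume the first claim at layer $t$, and put $Z=\hat M^2\psi_t(\hat M)$. Applying $M\Pi$ and using Fact 2 and (17), we obtain $(z_i1_{i\notin B_t})\simeq Z$.

The matrix $Z$ differs from the same polynomial of $c^{-1/2}\Omega^{-1/2}A\Omega^{-1/2}$ by a rank-one matrix, whose norm is bounded at fixed $c$. That difference is negligible in the norm $N^{-1/2}\|\cdot\|_F$.

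For all but a fraction $o(1)$ of the vertices $i$, the neighborhood of radius $2t+3$ is a tree that avoids $B_*$. Count walks on this tree. The diagonal entry of the polynomial at $i$ is its semicircle integral $q_t$, up to $o(1)$. The other entries of row $i$ are $O(c^{-1/2})$. Since $Z$ has bounded norm, it follows that

$$\frac1N\sum_i(Z_{ii}-q_t)^2\to0,\qquad\frac1N\sum_{i\ne j}Z_{ij}^4\to0. \tag{26}$$

This proves the second claim.

Rescale the vectors of the family $Z$ with $Z_{ii}\ge q_t/2$ to have squared length $q_t$. Replace the others by new orthogonal vectors of that length. The resulting family $(z_i')$ has a Gram matrix $Z'\simeq Z$ of bounded norm, which still satisfies (26).

Define a map into $L^2(ds\otimes\text{Gaussian measure})$ by

$$\Psi(z)=\sqrt{p_t}\,\big(\phi(s+z\cdot g)-\phi(s)\big).$$

It satisfies $|\Psi(z)-\Psi(z')|^2=G_t(|z-z'|^2)$, so it is Lipschitz.

The random variables $\sqrt c\,(\phi(x_i)-\phi(s))$ embed isometrically in the same space, as $\sqrt{cf(s)}\,(\phi(\rho_is+z_i\cdot g)-\phi(s))$. For $i\notin B_t$ and bounded $\tau_i$, this differs from $\Psi(z_i)$ by $o(1)$, by dominated convergence. For large $\tau_i$, both have squared norm at most $C(1+\tau_i)$, whose total contribution is negligible because $u_t\le C$. The set $B_t$ is negligible by (17). With Fact 1, we conclude that $H^{t+1}\simeq Q\Psi(z')$.

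The Gaussian mean of $\Psi(z_i')$ does not depend on $i$, so $Q$ removes it. After this mean is subtracted, the Gram matrix has entries

$$\tfrac12\big[G_t(2q_t)-G_t(2q_t-2Z'_{ij})\big].$$

These equal $\alpha_tq_t+\beta_t$ on the diagonal, and $\alpha_tZ'_{ij}+O(Z_{ij}'^2)$ off it. All rows have bounded length, so the weights $\omega_i$ may be replaced by $1$ at a cost $o(1)$. By (26) and Fact 1, this Gram matrix is equivalent to $\alpha_tZ'+\beta_tI$, and hence to $\alpha_tZ+\beta_tI=\psi_{t+1}(\hat M)$. Fact 2 removes the remaining $Q$. ∎

### D.2 Self-tuning of the gain

**Lemma 5.** *Let $\chi>1/4$ and $\Lambda_t=\prod_{j<t}\alpha_j$. Then $\kappa\le4^t\Lambda_t\le Ct^{3/2}$ for all $t\ge1$.*

*Proof.* The even moments of the semicircle law are the Catalan numbers $\mathrm{Cat}_k$. Unrolling (11) gives

$$\frac{q_t}{\Lambda_t}=\psi_0\,\mathrm{Cat}_{t+1}+\sum_{j<t}\frac{\beta_j}{\Lambda_{j+1}}\,\mathrm{Cat}_{t-j}. \tag{27}$$

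Put $y_t=q_t/(4^t\Lambda_t)$. Since $\beta_j\le\alpha_jq_j$,

$$y_t\le4\psi_0\,\frac{\mathrm{Cat}_{t+1}}{4^{t+1}}+\sum_{k=1}^{t}y_{t-k}\,\frac{\mathrm{Cat}_k}{4^k}.$$

Because $\sum_{k\ge1}\mathrm{Cat}_k4^{-k}=1$, induction gives $y_t\le4\psi_0$ for all $t$.

Writing $b_t=4^t\Lambda_t$, we deduce that for $t\ge1$,

$$b_{t+1}=4b_t\,G'(2q_t)\ge4b_t\,G'(8\psi_0b_t).$$

The map $b\mapsto4bG'(8\psi_0b)$ is increasing, because $\sqrt u\,G'(u)$ is. It is at least $b$ for small $b$, because $4\chi>1$. Hence $b_t$ is bounded away from zero.

For the upper bound, (11) and (12) give $q_{t+1}\le2G_t(2q_t)$, so $q_t$ is bounded by (10). By (27), $\psi_0\Lambda_t\mathrm{Cat}_{t+1}\le q_t$. Finally, $\mathrm{Cat}_{t+1}\ge\kappa4^tt^{-3/2}$. ∎

### D.3 Growth of the seed

Apply (19) with $\zeta_\mu=\xi'_\mu/\sqrt D$. It shows that $\mathcal E_0$ contains $v_0=\sqrt{\varrho\psi_0}\,\Pi\sigma+o(1)$.

At layer $t$, use Lemma 3 with $w(s)\propto\mathbb E\phi'(s+\sqrt{q_t}\,\xi)$. By (9), $\gamma(q)=G_t'(q+q_t)/\sqrt{\alpha_t}$, so $\gamma(q_t)=\sqrt{\alpha_t}$. Part (a) of that lemma does not need $\phi(0)\ne0$, and it gives $v_{t+1}\in\mathcal E_{t+1}$ with

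$$v_{t+1}=\Pi\,1_{B_t^c}\Gamma Mv_t+o(1).$$

The diagonal matrix $1_{B_t^c}\Gamma$ is bounded. By Lemma 4, it converges to $\sqrt{\alpha_t}$ in $\omega$-measure. Since $M^{t+1}\Pi\sigma$ is spread, induction on $t$ yields

$$\big\|\varrho^{-1/2}v_T-\sqrt{\psi_0\Lambda_T}\,M^T\Pi\sigma\big\|\to0 .$$

By Lemma 1, $\langle\sigma,M^T\Pi\sigma\rangle\ge(1-\theta^{-2})\lambda^T-2^T-o(1)$. For $T\ge T_0$ this is at least $\frac12(1-\theta^{-2})\lambda^T$. Combining (23) with Lemma 5, for small $\varrho$ and then large $c$, we obtain

$$\Delta_T\ge\tfrac18\,\varrho\,\psi_0\,(1-\theta^{-2})^2\,\Lambda_T\,\lambda^{2T}\ge\kappa\varrho\,(\lambda/2)^{2T},$$

where $\kappa$ does not depend on $T$. ∎
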